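# Size-Independent Ergodicity of Coupled AIMD Networks Holds at Weak Coupling and Can Fail at Strong Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AIMD algorithm has been proposed for large allocation problems in which many resources are coupled through the costs of the agents. We ask whether ergodicity survives as such a network grows. We consider finite or infinite networks of bounded degree, with boundedly many agents per resource, AIMD parameters in a fixed compact range, and no synchronisation of capacity events. The probabilities of the drop patterns are Lipschitz functions of finite windows of allocations and are bounded away from zero. Suppose that the influence of neighbouring resources on these probabilities is below a threshold, which does not depend on the size of the network. We prove that there is then a unique invariant measure, that it is approached at an exponential rate independent of the size, and that remote resources have exponentially small influence. Some restriction on the coupling is necessary. We construct trees with smooth, strongly convex costs in which the root remembers the initial condition for a time at least proportional to the depth.

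## 1 Introduction

When a randomised algorithm shares a resource, ergodicity allows a level of service to be promised and a simulation to be trusted [13]. For a single resource operated by the Additive Increase Multiplicative Decrease (AIMD) algorithm, this property is well understood [9, 20]. An agent that uses several resources couples them, because its response to congestion on one depends on its share of the others. Ferraro et al. [1] study two resources coupled in this way. To obtain a contraction, they make each resource wait for the other after a fixed number of capacity events. They leave larger interconnections for future work.

The intended applications involve many resources. There, forced waiting needs a global coordinator. Moreover, ergodicity of each finite network says little if the time needed to forget the initial condition grows with the network. The relevant question is whether freely running AIMD resources inherit ergodicity *uniformly in their number*.

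We give two answers. Theorem 1 concerns networks of bounded degree with finite windows, bounded parameters and uniformly positive Lipschitz drop probabilities. Below a coupling threshold that is independent of size, these networks are uniquely ergodic and mix exponentially with size-independent constants. Infinite networks are included. The feedback within a resource need not be small, although the threshold depends on it. Theorem 2 shows that this uniformity can fail at strong coupling, even for the usual gradient-based drop policy with strongly convex costs.

Weak coupling is not covered by the usual perturbation arguments, for three reasons.

- The law of the state at any time is purely atomic, so there is no regeneration from clock densities.
- Two copies of a resource that make the same random choices keep any offset between their clocks. Each resource thus contributes a direction without contraction.
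- The drop probabilities depend on the order of events at neighbouring resources, and so are discontinuous in the clocks.

We show instead that a discrepancy of size $\delta$ at one resource can be exchanged for one of size $\delta^2$. This takes time of order $\log(1/\delta)$ and causes an error of order $\delta^\kappa$, which is confined to nearby resources. These errors can be summed over all scales.

**Comment** (connection to earlier work): Theorem 1 neither uses nor contains the theorem of [1]. That theorem concerns two resources with waiting, allows any Lipschitz coupling, and is based on [5]. The unsynchronised model was considered in [2], whose contraction argument is reported in [1] to be erroneous. Averaging over the entire past, for a fixed number of resources, is studied in [3]. Deterministic clocks can destroy ergodicity [7], and large queueing networks can remember their phase [19].

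Size-independent mixing is known for weakly coupled maps [8, 15], where all sites share a discrete clock. Our sum of oscillations is the standard seminorm for interacting particle systems [16]. Lemma 2 adapts Dolgopyat's method [10], in the form developed in [17, 11, 4], to overlapping maps that contract only on average. Proposition 7 is in the spirit of the asymptotic strong Feller property [14].

## 2 Preliminary results

### 2.1 Notation and terminology

We fix integers $n\ge2$, $N\ge1$, $d\ge1$ and real numbers $\sigma\in(0,\frac12]$, $p>0$, $\Lambda>0$, and call these the *data*. The letters $C,c,\kappa$ denote positive constants that depend only on the data and may change from line to line. Constants with subscripts keep their values. Every resource has $n$ agents. If the number varies between $2$ and $n$, one takes the worst of the resulting constants.

Let $e=(1,\dots,1)^\top$, let $e_i$ be the standard basis vectors, let $\Sigma$ be the standard simplex in $\mathbb R^n$, and let $\mathcal E=\{u:e^\top u=0\}$. We write $\operatorname{osc}g=\sup g-\inf g$.

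### 2.2 A primer on AIMD matrices and event times

A resource has capacity $1$, growth rates $\alpha_i\in[\sigma,1/\sigma]$ and decrease factors $\beta_i\in[\sigma,1-\sigma]$. At a capacity event with shares $x\in\Sigma$, a set $D\subseteq\{1,\dots,n\}$ of agents backs off. The time to the next event and the shares at that event are

$$T_D(x)=\frac{\sum_{i\in D}(1-\beta_i)x_i}{e^\top\alpha},\qquad A_Dx=x-\sum_{i\in D}(1-\beta_i)x_ie_i+T_D(x)\,\alpha .$$

We call $D$ a *letter*, and $F=\{1,\dots,n\}$ the *full drop*. On $\Sigma$ we have $0\le T_D\le1/\sigma$ and $T_F\ge\sigma^2/n$.

For a word $W=D_1\cdots D_k$, let $|W|=k$, let $\#W$ be the number of full drops, and put

$$A_W=A_{D_k}\cdots A_{D_1},\qquad T_W(x)=\sum_{j=1}^kT_{D_j}(A_{D_1\cdots D_{j-1}}x).$$

A *window* is a point $y=(y^1,\dots,y^N)\in\Sigma^N$. A letter acts by $D\cdot y=(A_Dy^1,y^1,\dots,y^{N-1})$, and a word acts letter by letter.

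We use the inner product $\langle u,u'\rangle=\sum_iu_iu_i'/\alpha_i$, its norm $|\cdot|$, and the operator norm $\|\cdot\|$ on $\mathcal E$. Product spaces carry the maximum metric. Finally, put

$$\nu=\sum_i\frac{\alpha_i}{1-\beta_i},\qquad x_i^*=\frac{\alpha_i}{\nu(1-\beta_i)},\qquad \ell(x)=-\frac1\nu\sum_i\frac{x_i}{1-\beta_i},\qquad \xi_i=A_{\{i\}}x^*-x^* .$$

Then $A_Fx^*=x^*$. We write $y^*=(x^*,\dots,x^*)$. The symmetry in part (a) below is known for AIMD matrices; see [6, 9].

**Lemma 1.**

(a) On $\mathcal E$, each $A_D$ is self-adjoint with spectrum in $[\sigma,1]$, and $A_F$ has spectrum in $[\sigma,1-\sigma]$. Hence
$$|W\cdot y-W\cdot y'|\le\min\{1,(1-\sigma)^{\#W-N}\}\,|y-y'|.$$

(b) $|T_W(x)-T_W(x')|\le C|x-x'|$ for all words $W$ and all $x,x'\in\Sigma$.

(c) $T_D(x)+\ell(A_Dx)-\ell(x)=\nu^{-1}\sum_{i\in D}x_i$.

(d) $\langle\xi_i,u\rangle=-u_i/\nu$ for $u\in\mathcal E$. Hence, for each linear map $M$ of $\mathcal E$, there are $i,m$ with $|\langle\xi_i,M\xi_m\rangle|\ge c\|M\|$.

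*Proof.* (a) Since $\langle\alpha,u'\rangle=0$ for $u'\in\mathcal E$, we have $\langle A_Du,u'\rangle=\sum_i\beta_i^Du_iu_i'/\alpha_i$. Here $\beta_i^D=\beta_i$ for $i\in D$, and $\beta_i^D=1$ otherwise.

(b) At an event with time $t$ and shares $x$, put $s_i=t-x_i/\alpha_i$. Then $t=(1+\sum_i\alpha_is_i)/e^\top\alpha$. The letter $D$ replaces $s_i$ by $\beta_i^Ds_i+(1-\beta_i^D)t$. For two runs with the same letters, $\max_i|s_i-s_i'|$ therefore bounds $|t-t'|$ and never increases.

(c) Substitute the formula for $A_D$ and use $\ell(\alpha)=-1$.

(d) The identity follows from $\xi_i=(\alpha_i/\nu)(\alpha/e^\top\alpha-e_i)$. It gives $\max_i|\langle\xi_i,u\rangle|\ge c|u|$. Apply this to $M^*u$, for a unit vector $u$ with $|M^*u|=\|M\|$, to find $m$ with $|M\xi_m|\ge c\|M\|$. Then apply it to $M\xi_m$. ∎

### 2.3 The AIMD flow of a single resource

Put $\bar\tau=1+1/\sigma$. The state of a resource is $(\tau,y)\in(0,\bar\tau]\times\Sigma^N$. Here $\tau$ is the time until the next event, $y^1$ is the share vector at that event, and $y^2,\dots,y^N$ are the shares at the preceding events.

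The clock $\tau$ decreases at unit speed. When it reaches zero, a letter $D$ is drawn and the state becomes $(T_D(y^1),D\cdot y)$. If $T_D(y^1)=0$, another event follows at once. The state at time $t$ is recorded after all events at that time.

An *isolated policy* draws $D$ with probability $\rho^0(D\mid y)\ge p$, where $\rho^0$ is $\Lambda$-Lipschitz in $y$. Let $\mu_y(W)$ be the probability of drawing the word $W$ from the window $y$. Lemma 1(a) gives

$$\mu_y(W)\le e^{CS(W)}\mu_{y'}(W),\qquad S(W)=\sum_{j=0}^{|W|-1}(1-\sigma)^{\#(D_1\cdots D_j)} .\tag{1}$$

In every system considered below, each letter has conditional probability at least $p$. Comparison with Bernoulli trials shows that the word $W$ formed by the next $k$ letters satisfies

$$\mathbb E\|A_W\|^2\le(1-p\sigma)^k,\qquad \mathbb P(\#W<pk/2)\le e^{-pk/8}.\tag{2}$$

Since $T_F\ge\sigma^2/n$, the same comparison controls the number $\mathcal N$ of events in an interval of length $t$. Conditionally on the past,

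$$\mathbb Ee^{\lambda\mathcal N}\le e^{C\lambda(1+t)}\quad(0\le\lambda\le c),\qquad \mathbb E\mathcal N^2\le C(1+t)^2.\tag{3}$$

By Hölder's inequality, (3) also holds for the total over $d+1$ resources.

For $0<\delta<\frac12$, let $L=L(\delta)=\lceil\Gamma_0\log(1/\delta)\rceil$, with $\Gamma_0$ so large that

$$(1-p\sigma)^L\le\delta^{11},\qquad e^{-pL/8}\le\delta,\qquad(1-\sigma)^{pL/2}\le\delta^3.\tag{4}$$

The next lemma allows arbitrary bounded weights. These will later carry the influence of the rest of the network.

**Lemma 2.** There is $\kappa_0\in(0,1]$ with the following property. Let $\delta^{-1/4}\le|b|\le\delta^{-5}$, $x_0\in\Sigma$ and $y,y'\in\Sigma^N$. If $a,a'$ are complex functions of modulus at most $1$ on words of length $L(\delta)$, then

$$\Big|\sum_{X,Y}\mu_y(X)\mu_{y'}(Y)\,a(X)a'(Y)\,e^{\mathrm ibT_Y(A_Xx_0)}\Big|\le C\delta^{\kappa_0}.$$

*Proof.* We may assume that $\delta$ is small. Regard $X,Y$ as independent random words, and let $X[j]$ be the suffix of $X$ of length $j$. Constants $s_0\le1$, $q$, $r$ and $\gamma$ will be fixed in this order. Put $\theta=\sigma^{q+1}s_0$.

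*Step 1: a recursion.* Write $Y=UY'$, where $|U|$ is a multiple of $r$, and define

$$h_U(x)=e^{-\mathrm ib\ell(x)}\,\mathbb E\big[a'(Y)e^{\mathrm ibT_{Y'}(x)}\mid U\big].$$

Let $\tilde T_G=T_G+\ell\circ A_G-\ell$. If $|U|+r\le L$, then

$$h_U=\sum_{|G|=r}p_G\,g_G,\qquad g_G(x)=e^{\mathrm ib\tilde T_G(x)}h_{UG}(A_Gx),$$

where $p_G\ge p^r$ is the conditional probability that $G$ follows $U$. By Lemma 1(b), a constant $B$ bounds the Lipschitz constants of all $T_W-\ell$ and $\tilde T_W$ on $\Sigma$.

Put $M_j=A_UA_{X[j]}$. Let $\mathcal C(U,X)=M_j\Sigma$, where $j$ is the least index with $\|M_j\|\le\theta/|b|$, or $j=L$ if there is none. Then $A_G\,\mathcal C(U,X)\subseteq\mathcal C(UG,X)$. With gradients taken along $\mathcal E$, define

$$H_U=H_U(X)=\sup_{\mathcal C(U,X)}\max\Big\{|h_U|,\frac{|\nabla h_U|}{4B|b|}\Big\},\qquad \bar H^2=\sum_Gp_GH_{UG}^2 .$$

Require $(1-p\sigma)^r\le1/16$. By (2) and the Cauchy–Schwarz inequality, on $\mathcal C(U,X)$ we have

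$$|h_U|\le\bar H,\qquad\frac{|\nabla h_U|}{4B|b|}\le\sum_Gp_G\big(\tfrac14+\|A_G\|\big)H_{UG}\le\tfrac12\bar H.\tag{5}$$

In particular, $H_U\le\bar H$.

*Step 2: a strict gain.* Now let $j$ be the least index with $\|M_j\|\le s_0/|b|$, and suppose that $1\le j\le L-q$. The map $M=M_j$ satisfies $\|M\|>\sigma s_0/|b|$. By Lemma 1(d), for a suitable $s_0$ there are indices $i,m$ with

$$c_1\le|b(M\xi_m)_i|/\nu\le1 .$$

Let $V_0=F^q$, $V_1=F^{q-1}\{m\}$ and $\mathcal C_l=MA_{V_l}\Sigma$. These two sets lie within $C(1-\sigma)^q/|b|$ of $Mx^*$ and $M(x^*+\xi_m)$ respectively. Fix $q$ so large that

$$c_1/2\le|b(x_i'-x_i)|/\nu\le2\qquad(x\in\mathcal C_0,\ x'\in\mathcal C_1).\tag{6}$$

If $X[j+q]=V_lX[j]$, then $\|M_{j+q}\|>\theta/|b|$, and so $\mathcal C(U,X)\subseteq\mathcal C_l$.

Consider $G_0=F^r$ and $G_1=\{i\}F^{r-1}$, and abbreviate $g_l=g_{G_l}$, $H_l=H_{UG_l}$. Require $(1-\sigma)^{r-1}s_0\le\theta$. Then $\mathcal C(UG_l,X)$ contains $A_{G_l}M\Sigma$, and $H_l$ depends on $X$ only through $X[j]$. On $M\Sigma$, the function $h_{UG_l}\circ A_{G_l}$ varies by at most $C(1-\sigma)^rH_l$, with $C$ independent of $r$. By Lemma 1(c), on $\Sigma$,

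$$\tilde T_{G_0}(x)=r/\nu,\qquad\tilde T_{G_1}(x)=(x_i+r-1)/\nu.$$

Put $\gamma'=(\gamma/p^r)^{1/2}$ and require $\gamma'\le1/10$. Call $x\in M\Sigma$ *aligned* if

$$|g_l(x)|>H_l/4\quad(l=0,1),\qquad|g_1(x)/g_0(x)-1|\le4\gamma'.$$

If $x\in\mathcal C_0$ and $x'\in\mathcal C_1$ were both aligned, comparing $g_1/g_0$ at these points would give

$$|e^{\mathrm ib(x_i'-x_i)/\nu}-1|\le C\big((1-\sigma)^r+\gamma'\big).$$

Fix $r$ large and then $\gamma$ small, so that this contradicts (6). Thus some $\mathcal C_l$ has no aligned point, and we can choose this $l$ as a function of $U$ and $X[j]$. Say that there is a *hit* at $U$ if $X[j+q]=V_lX[j]$ for this $l$.

On $\mathcal C(U,X)$, all terms on the right of the identity

$$\bar H^2-|h_U|^2=\sum_Gp_G\big(H_{UG}^2-|g_G|^2\big)+\sum_Gp_G|g_G-h_U|^2$$

are nonnegative. Suppose that $|h_U(x)|^2>(1-\gamma)\bar H^2$ at a point of this set. Then, for both values of $l$,

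$$|g_l(x)-h_U(x)|\le\gamma'\bar H,\qquad H_l^2\le|g_l(x)|^2+\gamma'^2\bar H^2 .$$

It follows that $|g_l(x)|>\bar H/2$ and $H_l\le2\bar H$, so $x$ is aligned. This is impossible at a hit. Together with (5), we get $H_U^2\le(1-\gamma)\bar H^2$ at every hit.

Let $U_k$ be the prefix of $Y$ of length $kr$, for $0\le k\le\bar k=\lfloor L/r\rfloor$. We have $H_{U_{\bar k}}\le1$ and $A_Xx_0\in\mathcal C(U_0,X)$. Iterating, the sum in the lemma has modulus at most

$$\big(\mathbb E(1-\gamma)^{\text{number of hits at }U_0,\dots,U_{\bar k-1}}\big)^{1/2}.\tag{7}$$

*Step 3: counting hits.* Let $j_k$ be the index $j$ of Step 2 for $U=U_k$, with $j_k=\infty$ if there is none. It is nonincreasing in $k$. By (2), (4) and Markov's inequality, $j_{\bar k}=0$ outside a set of words $Y$ of probability $C\delta$. Fix $Y$ outside this set.

Choose $J=\lfloor c\log(1/\delta)\rfloor$ with $J\le L-q$ and $\sigma^J>\delta^{1/4}$. Then $j_0>J$. Choose an integer $r_1$ with $(1-\sigma)^{r_1}\le\sigma^r$. Lemma 1(a) shows that

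$$j_k\le j\quad\text{whenever}\quad\#X[j]\ge\#X[j_{k+1}]+r_1.\tag{8}$$

Put $R=r_1+q$ and $m_0=\lfloor pJ/(2R)\rfloor-1$. For $1\le m\le m_0$, let $I_m$ be the least finite $j_k$ with $\#X[j_k]\ge mR$, or $\infty$ if there is none. These are stopping times when $X$ is revealed from right to left. If $I_m$ is finite, (8) gives

$$mR\le\#X[I_m]<mR+r_1,$$

and hence $I_{m+1}>I_m+q$.

Let $E$ be the event $\#X[J]\ge pJ/2$. On $E$ we have $I_{m_0}\le J$. Indeed, for the largest $k$ with $j_k>J$, (8) gives $\#X[j_{k+1}]>pJ/2-r_1\ge m_0R$.

If $I_m\le J$, let $\chi_m$ indicate a hit at $U_k$, for the largest $k$ with $j_k=I_m$. Otherwise put $\chi_m=0$. Let $p_m$ be the conditional mean of $\chi_m$ at time $I_m$. By (1),

$$p_m\ge p^qe^{-CS(X[I_m])}\qquad\text{if }I_m\le J.$$

The numbers $\#X[I_m]$ are distinct. A fixed position of $X[J]$ therefore contributes distinct powers of $1-\sigma$ to the sums $S(X[I_m])$. So on $E$ we have $\sum_mS(X[I_m])\le J/\sigma\le Cm_0$, and at least half of the $p_m$ exceed a constant $c$.

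Since $\chi_m$ is known at time $I_{m+1}$, the product $\prod_m(1-\gamma)^{\chi_m}/(1-\gamma p_m)$ has mean one. Consequently

$$\mathbb E(1-\gamma)^{\sum_m\chi_m}\le e^{-pJ/8}+(1-c\gamma)^{m_0/2}\le C\delta^\kappa .$$

Inserting this in (7) completes the proof. ∎

**Lemma 3.** For an isolated resource, any initial state, $t\ge0$ and $0<\zeta<\frac12$, the probability of an event within $\zeta$ of time $t$ is at most $C(\zeta^\kappa+e^{-\kappa t})$.

*Proof.* Let $L=L(\zeta)$. By monotonicity in $\zeta$, it suffices to prove the bound $C\zeta^\kappa$ when $t\ge(2L+2)\bar\tau$. By the Markov property we may assume equality.

Let $t_k$ be the time of the event that follows the first $k$ letters. Only $k\ge2L$ matters. By (3), we may also restrict to $k\le CL$ at a cost $C\zeta$. Conditionally on the first $k-2L$ letters,

$$t_k=\text{const}+T_X(y^1)+T_Y(A_Xy^1),$$

where $X$ has law $\mu_y$ and, given $X$, the word $Y$ has law $\mu_{X\cdot y}$.

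Partition $\Sigma^N$ into at most $C\eta^{-nN}$ sets of diameter $\eta$. In the law of $Y$, replace $X\cdot y$ by a fixed point of the set containing it. This changes the law by at most $CL\eta$ in total variation. Applying Lemma 2 on each set gives

$$|\mathbb Ee^{\mathrm ibt_k}|\le C\eta^{-nN}\zeta^{\kappa_0}+CL\eta\le C\zeta^\kappa\qquad(\zeta^{-1/4}\le|b|\le\zeta^{-1}),$$

with $\eta=\zeta^{\kappa_0/(2nN)}$. Esseen's inequality [12], valid for any real random variable, states that

$$\mathbb P(|t_k-t|\le\zeta)\le C\zeta\int_{|b|\le1/\zeta}|\mathbb Ee^{\mathrm ibt_k}|\,db .$$

The right side is at most $C\zeta^\kappa$. Sum over $k$ and decrease $\kappa$. ∎

**Lemma 4.** For each $\delta>0$ there are $K_0,c_0>0$, depending only on $\delta$ and the data, with the following property. From any initial state of an isolated resource, the law at time $K_0$ has an atom of mass at least $c_0$ within $\delta/2$ of $(1/(2\nu),y^*)$.

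*Proof.* Call $\nu(t+\ell(x))$ modulo $1$ the *phase* of an event with time $t$ and shares $x$. By Lemma 1(c), the letter $F$ preserves the phase, and the letter $\{1\}$ adds $x_1$ to it. By parts (a) and (d),

$$\vartheta_m=(A_F^m\xi_1)_1=-\nu\langle\xi_1,A_F^m\xi_1\rangle\quad\text{satisfies}\quad c\sigma^m\le|\vartheta_m|\le C(1-\sigma)^m .$$

Let $g=\lceil1/(c\sigma^m)\rceil$. For $0\le j\le g$, the word

$$F^{m'}\big(\{1\}F^m\{1\}F^{m'}\big)^j\big(\{1\}F^{m'}\{1\}F^{m'}\big)^{g-j}$$

changes the phase by $2gx_1^*+j\vartheta_m+O(g(1-\sigma)^{m'})$. Taking $m$ and then $m'$ large, we can therefore reach any phase to any prescribed accuracy, with a final window as close to $y^*$ as we wish.

Let $K_0$ exceed the completion times of all these words. Aim at the phase $\nu(K_0+\ell(x^*))+\frac12$, and then append full drops until time $K_0$. The subsequent events are close to consecutive points of $K_0+(\mathbb Z+\frac12)/\nu$, as required. The total number of letters is bounded by some $L_0$, and we take $c_0=p^{L_0}$. ∎

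## 3 Networks of coupled resources

### 3.1 A preamble: AIMD and optimization

In the optimization schemes of [20, 2, 1], agent $i$ has a convex cost $f_i$ of its shares. At an event of resource $v$ it backs off, independently of the other agents, with probability

$$\frac{\Xi_v}{\tilde x_{vi}}\,\frac{\partial f_i}{\partial x_{vi}}(\tilde x_i).\tag{9}$$

Here $\Xi_v$ is a scaling constant for the resource. The vector $\tilde x_i$ lists the agent's shares, each averaged over the latest $N-1$ events of the resource concerned. Thus the drop law at $v$ is a function of the windows of $v$ and of the resources that share an agent with $v$.

### 3.2 A model of coupled resources and the main result

The resources are the vertices of a finite or countable graph of maximum degree at most $d$. We write $w\sim v$ for neighbours. Each resource has its own parameters $\alpha,\beta$ and its own state $z_v=(\tau_v,y_v)$.

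It evolves as in Section 2.3, except that it draws $D$ with probability $\rho_v(D\mid y_v,(y_w)_{w\sim v})$. The neighbours' windows are read as they were just before the current instant. Simultaneous draws at different resources are conditionally independent. No resource waits for another. We make two assumptions.

**(A)** Each function $\rho_v(D\mid\cdot)$ is $\Lambda$-Lipschitz and at least $p$.

**(B)** Changing the neighbours' windows changes each $\rho_v(D\mid\cdot)$ by at most $\varepsilon$.

For the policy (9), assumption (A) holds if the response probabilities are uniformly Lipschitz and lie in a fixed compact subinterval of $(0,1)$. Assumption (B) limits the effect of the non-separable part of the costs.

Write $Z(t)$ for the state of the network and $P_tf(z)=\mathbb E_zf(Z(t))$. A function is *local* if it depends on finitely many resources. Put $\operatorname{Lip}(f)=\sum_v\operatorname{Lip}_v(f)$, where $\operatorname{Lip}_v$ is the Lipschitz constant in $z_v$.

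**Theorem 1.** There are $\varepsilon_0,C,c>0$, depending only on $(n,N,d,\sigma,p,\Lambda)$, with the following property. Every finite or countable network satisfying (A) and (B) with $\varepsilon\le\varepsilon_0$ defines a Markov process with a unique invariant probability measure $\pi$. For every initial state $z$ and every local Lipschitz function $f$:

(i) $|P_tf(z)-\pi(f)|\le Ce^{-ct}\operatorname{Lip}(f)$ for all $t\ge0$.

(ii) Almost surely, $t^{-1}\int_0^tf(Z(s))\,ds\to\pi(f)$. For each resource $v$ and each continuous $\phi$ on $\Sigma^N$, the average of $\phi(y_v)$ over the first $k$ events of $v$ converges almost surely to a constant independent of $z$.

(iii) Suppose that a second such network has the same neighbours, parameters and policies at all resources within distance $R$ of those on which $f$ depends. Then its invariant measure $\pi'$ satisfies $|\pi(f)-\pi'(f)|\le Ce^{-cR}\operatorname{Lip}(f)$.

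The rest of this section proves the theorem. We take $\varepsilon$ sufficiently small throughout. Networks are finite until Step 3 of the final proof, where the infinite process is constructed.

### 3.3 The spread of influence

Let $\rho_v^0$ be the isolated policy obtained by freezing all entries of the neighbours' windows at $e/n$. By (A) and (B),

$$\rho_v=(1-\varepsilon/p)\rho_v^0+(\varepsilon/p)\rho_v^1$$

for a probability vector $\rho_v^1$. Attach to the $k$th event of each resource an independent uniform variable and an independent coin with probability $\varepsilon/p$ of heads. The uniform variable selects the letter from $\rho_v^1$ on heads, and from $\rho_v^0$ on tails.

**Lemma 5.** Drive two networks by the same variables. Suppose that they have the same neighbours, parameters, policies and initial states outside a set $\mathcal B$ of resources. The probability that the trajectories of $w$ differ by time $t$ is at most $e^t(C\varepsilon)^{\operatorname{dist}(w,\mathcal B)}$.

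*Proof.* Let $s_w$ be the first time at which the letters of $w$ differ, with $s_w=0$ on $\mathcal B$. For $w\notin\mathcal B$, the event $s_w\le t$ requires a head at $w$ during $(s_u,t]$ for some $u\sim w$. By (3),

$$\mathbb P(s_w\le t)\le C\varepsilon\sum_{u\sim w}\mathbb E[1+t-s_u;\,s_u\le t]=C\varepsilon\sum_{u\sim w}\Big(\mathbb P(s_u\le t)+\int_0^t\mathbb P(s_u\le s)\,ds\Big).$$

Thus the numbers $q_w=\sup_te^{-t}\mathbb P(s_w\le t)\le1$ satisfy $q_w\le C\varepsilon\max_{u\sim w}q_u$ outside $\mathcal B$. Iterate this inequality. ∎

A *history* $h$ up to time $K$ lists the letters drawn at each resource during $(0,K]$. The trajectory of a resource is determined by its own initial state and its own letters. The probability $\mathbb P_z(h)$ is the product of the drop probabilities over all events of $h$.

Fix $v$, and let $\mathbb Q_z$ be the law of the network in which $v$ and its neighbours use their isolated policies. Under $\mathbb Q_z$, the resource $v$ is independent of the rest, and the law of the rest does not depend on $z_v$. If $\mathcal N(h)$ counts the events of $v$ and its neighbours, then

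$$(1-\varepsilon/p)^{\mathcal N(h)}\le\mathbb P_z(h)/\mathbb Q_z(h)\le(1+\varepsilon/p)^{\mathcal N(h)}.$$

By (3) and the Cauchy–Schwarz inequality, every set $E$ of histories satisfies

$$|\mathbb P_z(E)-\mathbb Q_z(E)|\le C\varepsilon(1+K),\qquad\mathbb P_z(E)\le e^{C\varepsilon(1+K)}\mathbb Q_z(E)^{1/2}.\tag{10}$$

**Lemma 6.** Let $0<\Delta<\frac12$ and $t\ge\log(1/\Delta)$. From any initial state, the probability that $v$ has an event within $\Delta$ of $t$ is at most $C\Delta^\kappa$. The probability that $v$ has an event within $\Delta$ of a neighbour's event in $[t,t+K]$ is at most $C(1+K)e^{C\varepsilon K}\Delta^\kappa$.

*Proof.* By the Markov property we may take $t=\log(1/\Delta)$. Under $\mathbb Q_z$, independence, Lemma 3 and (3) give the bounds $C\Delta^\kappa$ and $C(1+K)\Delta^\kappa$. Apply the second inequality in (10), with horizons $t+1$ and $t+K+1$. The resulting factor $\Delta^{-C\varepsilon}$ is absorbed by decreasing $\kappa$. ∎

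### 3.4 Removing a small discrepancy

For a bounded Borel function $g$, let $\omega_v(g,\delta)(z)$ be the supremum of $|g(z)-g(z')|$ over states $z'$ that differ from $z$ only at $v$, and there by at most $\delta$. This function is universally measurable, so it can be integrated.

**Proposition 7.** There are $\Gamma_1,\kappa_1,\delta_0>0$ such that the following holds with $K(\delta)=\Gamma_1\log(1/\delta)$. Let $\delta\le\delta_0$ and $K(\delta)\le K\le3K(\delta)$. For each $v$ there is a function $E_v\ge0$ with

$$E_v\le\delta^{\kappa_1}+C\varepsilon K,\qquad P_{K(\delta)/2}E_v\le2\delta^{\kappa_1},\tag{11}$$

such that, for all bounded Borel $g$,

$$\omega_v(P_Kg,\delta)(z)\le E_v(z)\operatorname{osc}g+2\sup P_K\omega_v(g,\delta^2).\tag{12}$$

*Proof.* Put $L=L(\delta)$, $M=\lceil16/\kappa_0\rceil$ and $\eta=\delta^{\kappa_0/(6nN)}$. Choose $\Gamma_1\ge2$ so that $K(\delta)\ge(3M+2)L\bar\tau$. We may assume that $\inf g=0$ and $\sup g=1$. Let $z,z'$ differ only at $v$, where their states $(\tau,y)$ and $(\tau',y')$ are within $\delta$.

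*Step 1: a rounded network.* Split the letters of $v$ up to time $K$ into words $W_0,\dots,W_{3M}$. The first $3M$ words have length $L$. The last contains all remaining letters, of which there are at least $L$. Call a history *contracting* if $\#W_i\ge pL/2$ for all $i$.

Start an auxiliary network from $z$, with one modification. On completing each of $W_0,\dots,W_{3M-1}$, round the next event time of $v$ up to $\eta\mathbb Z$, and round its window to a fixed $\eta$-net of $\Sigma^N$. Denote the law of this network by $\hat{\mathbb P}$.

Let $(\hat t_i,\hat y_i)$ be the time and window at the first event of $W_i$. For $1\le i\le3M$, call this pair an *anchor*. Each anchor has at most $CK\eta^{-nN}$ possible values.

Use the same letters in the run from $z$, the run from $z'$ and the rounded run. By Lemma 1, corresponding event times and windows of $v$ differ by at most $\Delta/2$, where $\Delta=C_1\eta$. The other trajectories coincide.

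Let $\mathcal H$ be the set of contracting histories from $z$ in which no event of $v$, including the first one after $K$, lies within $\Delta$ of $K$. Each $h\in\mathcal H$ is a history of all three systems. Say that $h$ has a *tie* if an event of $v$ and an event of a neighbour, both in $(0,K]$, lie within $\Delta$ of each other.

Only $\mathcal N(h)$ factors can differ among the three probabilities of $h$. Without a tie, the order of the relevant events is unchanged, and each factor changes by at most $\Lambda\Delta$. With a tie, (B) bounds the change by $\Lambda\Delta+\varepsilon$. All factors are at least $p$. Hence $\mathbb P_z$, $\mathbb P_{z'}$ and $\hat{\mathbb P}$ all dominate the measure

$$\mathbf 1_{\mathcal H}(h)\,\mathbb P_z(h)\big(1-C\mathcal N(h)(\Delta+\varepsilon\mathbf 1_{\rm tie})\big)_+ .$$

By (2), (3), (4) and Lemma 6, its mass is at least $1-E^0(z)$, where

$$E^0(z)=C\big(\delta+\Delta^\kappa+K\Delta+\varepsilon K\,\mathbb P_z(\text{tie})^{1/2}\big).\tag{13}$$

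*Step 2: reduction to a shift.* Define

$$\Theta(h)=\tau+T_{W_0}(y^1)+\sum_{i=1}^{3M}T_{W_i}(A_{W_{i-1}}x^*),\qquad s(h)=\tau'-\tau+T_{W_0}(y'^1)-T_{W_0}(y^1).$$

Then $|s|\le C\delta$. For a contracting history, Lemma 1 and (4) show that the event following the last letter occurs within $C\delta^3$ of $\Theta$ in the run from $z$. In the run from $z'$ it occurs within $C\delta^3$ of $\Theta+s$. Both final windows are within $C\delta^3$ of $W_{3M}\cdot y^*$.

Extend $g$ by zero to $\tau_v\notin(0,\bar\tau]$. Let $\varphi$ be the triangular probability density on $[-\delta^2/2,\delta^2/2]$. Evaluate $g$ with the other resources in their final states and with $v$ in the state

$$(\Theta(h)-K+u,\;W_{3M}\cdot y^*),$$

and let $G(h)$ be the integral of this value against $\varphi(u)\,du$. Define $G'(h)$ in the same way with $\Theta+s$.

For $h\in\mathcal H$ and small $\delta$, these states lie in the state space, within $\delta^2$ of the respective true final states. Step 1 therefore gives

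$$|P_Kg(z)-P_Kg(z')|\le2E^0(z)+2\sup P_K\omega_v(g,\delta^2)+\Big|\sum_{h\text{ contracting}}\hat{\mathbb P}(h)\big(G(h)-G'(h)\big)\Big|.\tag{14}$$

*Step 3: Fourier decay.* Let $h'$ be the history of the resources other than $v$. Let $\mathfrak c$ consist of $h'$, all anchors, and the words $W_0,W_3,\dots,W_{3M}$. It determines $s$, $\mathcal N$, and every argument of $g$ above except $\Theta+u$. Let $\lambda_{\mathfrak c}$ be the image under $\Theta$ of $\hat{\mathbb P}$, restricted to contracting histories with the given $\mathfrak c$. The masses of these measures sum to at most one.

For fixed $h'$ and fixed anchors,

$$\hat{\mathbb P}(h)=\mathbb Q_z(h')\prod_{i=0}^{3M}\mu_{\hat y_i}(W_i)\,\Psi_i(W_i).\tag{15}$$

Here $\Psi_i$ is the product of the ratios $\rho/\rho^0$ over the events of $W_i$ and the neighbours' events in $(\hat t_i,\hat t_{i+1}]$. The first interval is extended to start at $0$, and the last ends at $K$. For $i<3M$, we include in $\Psi_i$ the indicator that $W_i$ produces the next anchor.

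To justify (15), note that a neighbour's event in the $i$th interval reads a window of $v$ determined by $(\hat t_i,\hat y_i)$ and $W_i$. The number of ratios in each $\Psi_i$ is determined by $\mathfrak c$. These numbers sum to $\mathcal N$, and each ratio is at most $1+\varepsilon/p$.

Given $\mathfrak c$, the free words form $M$ pairs $(W_{3m-2},W_{3m-1})$, $1\le m\le M$. By (15) and the formula for $\Theta$, the Fourier transform $\hat\lambda_{\mathfrak c}(b)$ factorises over these pairs. Within a pair $(X,Y)$, the only factor involving both words is $e^{\mathrm ibT_Y(A_Xx^*)}$. Lemma 2 thus applies to each pair. For $\delta^{-1/4}\le|b|\le\delta^{-5}$ it gives

$$|\hat\lambda_{\mathfrak c}(b)|\le(C\delta^{\kappa_0})^M(1+\varepsilon/p)^{\mathcal N}\,\mathbb Q_z(h')\prod_{m=0}^M\mu_{\hat y_{3m}}(W_{3m}).$$

Sum over $h'$ and the fixed words using (3), and then over the anchors. For small $\varepsilon$ and $\delta_0$, we obtain

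$$\sum_{\mathfrak c}|\hat\lambda_{\mathfrak c}(b)|\le(C\delta^{\kappa_0})^Me^{C\varepsilon K}(CK\eta^{-nN})^{3M}\le CK^{3M}\delta^{8-C\varepsilon}\le\delta^7.\tag{16}$$

*Step 4: conclusion.* Put $\psi_{\mathfrak c}=\lambda_{\mathfrak c}*\varphi$. It is supported in $[K-1,K+\bar\tau+1]$, since $\Theta$ is close to the first event time after $K$ in the rounded run. The last term of (14) is therefore at most

$$C\sum_{\mathfrak c}\|\psi_{\mathfrak c}-\psi_{\mathfrak c}(\cdot-s)\|_\infty\le C\int\sum_{\mathfrak c}|\hat\lambda_{\mathfrak c}(b)|\,\min\{1,\delta|b|\}\,\min\{1,(\delta^2b)^{-2}\}\,db .$$

The range $|b|\le\delta^{-1/4}$ contributes $O(\delta^{1/2})$. The range of (16) contributes $O(\delta^2)$, and the range $|b|\ge\delta^{-5}$ contributes $O(\delta)$.

So (12) holds with $E_v=2E^0+C\delta^{1/2}$. For small $\kappa_1$, the first bound in (11) follows from (13). The second follows from Jensen's inequality and Lemma 6, since $K(\delta)/2\ge\log(1/\Delta)$ and $e^{C\varepsilon K}\le\delta^{-C\varepsilon}$. ∎

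The global oscillation in (12) can grow with the network, so we now localise it. Let $O_v(g)$ be the supremum of the change in $g$ caused by changing $z_v$ alone, and put

$$O(g)=\sum_vO_v(g),\qquad\Omega_\delta(g)=\sum_v\sup P_{K(\delta)/2}\,\omega_v(g,\delta),\qquad\Omega^0_\delta(g)=\sum_v\sup\omega_v(g,\delta).$$

**Lemma 8.** There is $\kappa_2\in(0,1]$ such that, after decreasing $\delta_0$,

$$\Omega_\delta(P_Kg)\le\delta^{\kappa_2}O(g)+2\Omega_{\delta^2}(g)$$

for $\delta\le\delta_0$ and $K(\delta)\le K\le3K(\delta)$. The same bound holds for $\Omega^0_\delta(P_Kg)$ if, in addition, $\varepsilon K(\delta)\le c\delta^{\kappa_1}$.

*Proof.* Given $v$ and an integer $R\ge0$, obtain $g_v^{\rm far}$ from $g$ by freezing all coordinates within distance $R$ of $v$. Put $g_v^{\rm near}=g-g_v^{\rm far}$. This function has the same $O_v$ and $\omega_v$ as $g$, and

$$\operatorname{osc}g_v^{\rm near}\le2\sum_{\operatorname{dist}(v,w)\le R}O_w(g).$$

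By Lemma 5 and the degree bound,

$$\sum_vO_v(P_Kg_v^{\rm far})\le e^K\sum_w O_w(g)\sum_{\operatorname{dist}(v,w)>R}(C\varepsilon)^{\operatorname{dist}(v,w)}\le e^K(C\varepsilon)^{R+1}O(g).\tag{17}$$

Choose $R=\lfloor c\log(1/\delta)\rfloor$ with $(d+1)^R\le\delta^{-\kappa_1/2}$. For $\varepsilon$ below a threshold independent of $\delta$, the right side of (17) is at most $\delta\,O(g)$.

Apply Proposition 7 to each $g_v^{\rm near}$, use the second bound in (11), and sum over $v$. Since $K\ge K(\delta^2)/2$, we get

$$\Omega_\delta(P_Kg)\le(4\delta^{\kappa_1/2}+\delta)O(g)+2\Omega_{\delta^2}(g).$$

For $\Omega_\delta^0$, use the first bound in (11) instead. ∎

### 3.5 Ergodicity of the unsynchronised network

*Proof of Theorem 1.* Put $\delta_m=\delta_1^{2^{m-1}}$ and $K_m=K(\delta_m)=2^{m-1}K_1$ for $m\ge1$. Fix $\delta_1\le\delta_0$ so small that

$$\sum_{m\ge1}2^m\delta_m^{\kappa_2/2}\le\tfrac14.\tag{18}$$

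Take $K_0,c_0$ from Lemma 4 with $\delta=\delta_1$.

*Step 1: large discrepancies.* Split $g$ as in Lemma 8 with $R=0$, and let $z,z'$ differ only at $v$. By independence and Lemma 4, the expectations of $g_v^{\rm near}(Z(K_0))$ under $\mathbb Q_z$ and $\mathbb Q_{z'}$ differ by at most

$$(1-c_0)O_v(g)+c_0\sup\omega_v(g,\delta_1).$$

By (10), passing from $\mathbb Q$ to $\mathbb P$ costs at most $C\varepsilon(1+K_0)O_v(g)$. The far parts are controlled by (17). For small $\varepsilon_0$ we conclude that

$$O(P_{K_0}g)\le(1-c_0/2)\,O(g)+c_0\,\Omega^0_{\delta_1}(g).\tag{19}$$

We also take $\varepsilon_0$ so small that the last assertion of Lemma 8 applies at $\delta_1$.

*Step 2: summing over scales.* For $t\ge K_0+K_1$, write $t-K_0=K_1'+\dots+K_k'$, where $K_m'=K_m$ for $m<k$ and $K_k\le K_k'<3K_k$. The partial sums $s_m=K_1'+\dots+K_m'$ satisfy $s_m\le4K_m$. Applying Lemma 8 $k$ times gives

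$$\Omega^0_{\delta_1}(P_{t-K_0}f)\le\sum_{m=1}^k2^{m-1}\delta_m^{\kappa_2}\,O(P_{t-K_0-s_m}f)+2^k\delta_k^2\operatorname{Lip}(f).$$

Choose $0<c_2\le\kappa_2/(8\Gamma_1)$ with $e^{c_2K_0}(1-c_0/4)<1$. Then $e^{c_2s_m}\le\delta_m^{-\kappa_2/2}$. By (18) and (19), the function $a(t)=e^{c_2t}O(P_tf)$ satisfies

$$a(t)\le e^{c_2K_0}(1-c_0/4)\sup_{s\le t-K_0}a(s)+C\operatorname{Lip}(f).$$

For $t\le K_0+K_1$, Lemma 5 gives $a(t)\le C\operatorname{Lip}(f)$. By induction, such a bound holds for all $t$. Since $\operatorname{osc}\le O$,

$$\operatorname{osc}P_tf\le Ce^{-c_2t}\operatorname{Lip}(f).\tag{20}$$

*Step 3: infinite networks.* Exhaust the graph by finite sets, each containing the previous set and its neighbours. In the $j$th truncation, resources with a missing neighbour use their isolated policies. Drive all truncations by the same variables. By Lemma 5 and the Borel–Cantelli lemma, each trajectory is almost surely independent of $j$ on bounded time intervals once $j$ is large. The limit obeys the rules of Section 3.2, and we take it as the process. By Lemma 5 it does not depend on the exhaustion.

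That lemma also shows that $P_t^{(j)}g\to P_tg$ uniformly for bounded local $g$, and hence for uniform limits of such functions. The Markov property, Lemma 6 and (20) therefore pass to the limit.

*Step 4: the invariant measure.* The function $P_{t+s}f$ lies between the infimum and the supremum of $P_tf$. So (20) shows that $P_tf$ converges to a constant $\pi(f)$, with the bound in (i). Local Lipschitz functions are dense among the continuous functions on the compact space $\prod_v([0,\bar\tau]\times\Sigma^N)$. Thus $\pi$ is a probability measure on this space, and the law of $Z(t)$ converges weakly to it.

Invariance needs an argument, because $P_sf$ may be discontinuous. For a word $W$, put $t_{v,W}(z)=\tau_v+T_W(y_v^1)$. We claim that

$$\pi\{t_{v,W}=t_{w,W'}\}=0\quad(v\sim w),\qquad\pi\{t_{v,W}=s\}=0\quad(s\ge0).\tag{21}$$

Suppose that $Z(t)$ lies in the open set $\{|t_{v,W}-t_{w,W'}|<\Delta\}$. With conditional probability at least $p^{|W|+|W'|}$, the next letters at $v$ and $w$ form $W$ and $W'$. Two events within $\Delta$ of each other then follow in bounded time. By Lemma 6 and weak convergence, the open set has $\pi$-measure at most $C_{W,W'}\Delta^\kappa$. This proves the first claim, and the second is proved in the same way. The empty word with $s=0$ shows that $\pi$ gives no mass to $\tau_v=0$.

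Fix $s$ and a truncation, and let $z$ avoid the countably many corresponding sets in (21). Each history from $z$ up to time $s$ is also a history from all nearby states, with the same order of neighbouring events. Its probability and final state are therefore continuous at $z$. By Scheffé's lemma, $P_s^{(j)}f$ is continuous at $z$.

By uniform convergence, $P_sf$ is continuous $\pi$-almost everywhere. Hence

$$\pi(P_sf)=\lim_{t\to\infty}P_{t+s}f=\pi(f),$$

so $\pi$ is invariant. Uniqueness follows from (i).

*Step 5: averages and locality.* By (i), the expected product of $f(Z(s))-\pi(f)$ and $f(Z(s+t))-\pi(f)$ is $O(e^{-ct})$. Time averages thus have mean square error $O(1/t)$. The Borel–Cantelli lemma along squares, together with boundedness, gives almost sure convergence. The same argument shows that the empirical measures of $Z(0),Z(1),\dots$ converge weakly to $\pi$ almost surely.

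Let $X_k$ be the sum of $\phi(y_v)$ over the events of $v$ in $(k,k+1]$, and put $\psi(z)=\mathbb E_zX_0$. By (3), $\psi$ is bounded. It is continuous $\pi$-almost everywhere by the argument of Step 4, with (3) providing uniform integrability. The martingale differences $X_k-\psi(Z(k))$ have bounded variances. Hence $k^{-1}\sum_{j<k}X_j\to\pi(\psi)$ almost surely. For $\phi=1$ the limit is at least $1/\bar\tau$. Taking the ratio proves (ii).

For (iii), start the two networks in the same state where they agree, and compare them at time $R$. By (i) and Lemma 5,

$$|\pi(f)-\pi'(f)|\le C\big(e^{-cR}+e^R(C\varepsilon)^R\big)\operatorname{Lip}(f),$$

which has the required form for small $\varepsilon_0$. ∎

**Comment:** The convergence in (i) cannot hold in total variation. In a finite network the law of $Z(t)$ is purely atomic, whereas $\pi$ has no atoms by (21). In practical terms, the simulated time needed to estimate an agent's mean share to a given accuracy is bounded independently of the network. By (iii), a bounded neighbourhood of the resource suffices for that simulation.

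## 4 An example with strong coupling

Strongly convex costs give a unique optimal allocation, so one might hope that convexity could replace (B). It cannot. We show this by building von Neumann's majority construction [18] into the policy (9).

Take the complete ternary tree of height $H\ge1$. Each vertex $v$ is a resource and has an *owner*, an agent that uses $v$ and its children. The owner of the parent is the *visitor* at $v$. The root has an additional agent as its visitor. Each resource thus has two agents and at most six neighbours.

Take $\alpha_i=\beta_i=\frac12$ and $N=2$, so that (9) uses the shares at the latest event. Call a resource *low* if the visitor's share at its latest event is at most $1/3$, and *high* if it is at least $0.45$.

Put $q=10^{-7}$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1/3]$ and to $1$ on $[0.45,1]$. For $w\in[0,1]^3$, write $\chi_j=\chi(w_j)$ and

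$$\lambda(w)=q+(1-2q)(\chi_1\chi_2+\chi_2\chi_3+\chi_3\chi_1-2\chi_1\chi_2\chi_3).$$

The owner of a non-leaf $v$, with share $u$ at $v$ and shares $w$ at the children, has cost

$$f_v(u,w)=\frac{u^2\lambda(w)+M(w_1^2+w_2^2+w_3^2)}{2\,\Xi_v},\qquad\Xi_v=\Big(\frac{1-q^2}{M}\Big)^{\operatorname{depth}(v)}.$$

This cost is nondecreasing in each share. Since $\lambda\ge q$, a Schur complement shows that it is strongly convex on $[0,1]^4$ for large $M$.

Under (9), the owner responds at $v$ with probability $\lambda(w)$. This equals $q$ when two children are low, and $1-q$ when two are high. As the visitor at child $j$, the same agent responds with probability

$$(1-q^2)\Big(1+\frac{u^2\,\partial_j\lambda(w)}{2Mw_j}\Big).$$

This is smooth, because $\partial_j\lambda=0$ for $w_j\le1/3$. We fix $M$ so large that it lies in $[1-2q^2,1-q^2/2]$.

The remaining agents have quadratic costs, and hence constant response probabilities. For the visitor at the root this probability is $1-q^2$. For the owners of the leaves it is either $q$ (*low leaves*) or $1-q$ (*high leaves*). Assumption (A) holds with data independent of $H$.

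In the *low start*, all clocks equal $\frac12$ and all visitor shares in the windows equal $\frac14$. In the *high start*, these shares equal $\frac12$ instead.

**Theorem 2.** In this network, from the low start, the root is low with probability at least $0.999$ at each time $t<H/5$, for either choice of leaves. With low leaves, this holds at each time $t\ge0$. The same statements hold with "high" in place of "low". In particular, Theorem 1(i) cannot hold with constants independent of $H$.

*Proof.* Let $x$ be the visitor's share at an event. A full drop takes time $\frac12$ and maps $x$ to $x/2+1/4$. A drop by the visitor alone takes time $x/2$ and maps $x$ to $3x/4$. No letter takes longer than $\frac12$.

Divide time into slots $[s/5,(s+1)/5)$, $s\ge0$. For each resource and slot, take independent uniform variables $U_j,U_j'$, $j\ge1$. At the $j$th event in the slot, the owner responds if $U_j$ is below its response probability. The visitor uses $U_j'$ in the same way.

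Let $j^*$ be the first index with $U_j<q$. Call the slot *clean* if $U_1,\dots,U_{10}\in(q,1-q)$ and $U_j'<1-2q^2$ for all $j\le j^*$. This fails with probability at most $20q+2q^2/q=22q$. In a clean slot the visitor always responds, because event $j^*$, if it occurs, is a full drop and is the last event of the slot.

Suppose that slots $s-15,\dots,s$ of $v$ are clean, ignoring negative indices. Call slots $s-15,\dots,s-1$ the *preceding stretch*. It either begins at time $0$ or contains at least five events.

Consider the low start, and suppose that the owner's response probability is $q$ throughout the preceding stretch. Each event there either multiplies $x$ by $3/4$, or is a full drop following at least ten such multiplications. In the latter case the new share is below $1/3$. As $(3/4)^4<1/3$, the resource is low on entering slot $s$, and the share at its next event is at most $1/3$. Within slot $s$, each event either decreases $x$ or is a full drop that is the last event of the slot. So $v$ is low throughout slot $s$.

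Now consider the high start, and suppose that the owner's response probability is $1-q$ throughout the preceding stretch. All events there are full drops. The latest and next shares on entering slot $s$ are therefore at least $15/32$. An event in slot $s$ is followed by a gap of at least $15/64>1/5$. So $v$ is high throughout slot $s$.

For a non-leaf $v$, define $B(v,s)$ recursively as the event that at least one of the following occurs:

- one of the slots $s-15,\dots,s$ of $v$ is not clean;
- at least two children $w$ each satisfy $B(w,s')$ for some $s'\ge0$ with $s-16\le s'\le s-1$.

For a leaf whose type matches the start, keep only the first condition. For other leaves, let $B(v,s)$ be the certain event. By induction on the height, outside $B(v,s)$ the resource $v$ has the type of the start throughout slot $s$.

The events for different children depend on disjoint families of uniform variables, so they are independent. Moreover,

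$$16\cdot22q+3(16\cdot10^{-3})^2<10^{-3}.$$

Induction gives $\mathbb P(B(v,s))\le10^{-3}$ for all $s$ less than the height of $v$, and for all $s$ if the leaves match the start.

Finally, the visitor's latest share at the root is a local Lipschitz function. Its expectations under the two starts differ by more than $0.1$ for all $t<H/5$. This excludes a bound as in Theorem 1(i) that is uniform in $H$. ∎

**Comment:** Replace $\lambda$ by $\frac12+J(\lambda-\frac12)$ with $0\le J\le1$. For $M$ fixed and large enough, the costs remain strongly convex, (A) holds uniformly, and (B) holds with $\varepsilon=O(J)$. Both regimes thus occur within one family of convex allocation problems. For small $J$, the influence of the leaves on the root decays exponentially in $H$. For $J=1$, it does not decay.

## 5 Conclusions and Future Work

Under assumptions (A) and (B), weakly coupled AIMD resources on a graph of bounded degree inherit ergodicity without synchronisation, and with constants independent of their number. At strong coupling this uniformity can fail, even when all costs are strongly convex.

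The threshold $\varepsilon_0$ obtained here is very small and depends on the window length. The example uses the shortest averaging window and scaling constants that vary along the tree. We do not know whether long windows restore size-independent mixing at strong coupling for uniformly well-conditioned costs.
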